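# The Exact Adversarial Risk of NTK Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overfitted NTK neural networks are vulnerable to input perturbations, but the known lower bound on their adversarial risk is one that every interpolant obeys. We determine the true order. For $n$ samples in dimension $d\ge2$, attack radius $r$ and Gaussian noise, the minimum norm interpolant has adversarial risk of order $\log^2(nr^d)/\log\log(nr^d)$ as $nr^d\to\infty$. For bounded noise the order is $(\log(nr^d)/\log\log(nr^d))^2$, although the best interpolant then has bounded risk. We also determine the adversarial risk of gradient flow at every training time and every radius. The bounds match up to constants, except for a power of $\log\log(nr^d)$ during a short time window when $d=2$. In particular, robustness is lost at time $(n/\log(nr^d))^{1+1/d}$, while the standard risk still tends to zero.

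## 1 Introduction

### 1.1 Background

Neural networks are routinely trained until they fit noisy labels, and their predictions can often be changed by small perturbations of the input [19]. The Neural Tangent Kernel (NTK) [11] offers a setting in which the relation between these two facts can be studied exactly: a sufficiently wide ReLU network follows kernel gradient flow, uniformly in time [15].

Hou, Peng and Yang [10] studied this estimator in nonparametric regression. They proved that early stopping attains the minimax adversarial rate. They also proved that, under Gaussian noise and when $nr^d\to\infty$, the adversarial risk is at least of order $\log(nr^d)$ after training time $n^{1+6/d}$. Their experiments show a U-shaped risk curve between these two regimes.

The logarithm has a simple source. An attack region contains about $nr^d$ training points, and the adversary can move to the one with the largest noise. Peng and Yang [17] showed that this is precisely the price paid by the *best* interpolating rule. The argument applies to all interpolants, and it gives no divergence when the noise is bounded. In the other direction, we know of no subpolynomial upper bound for the adversarial risk of the overfitted network when $d\ge2$.

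Two questions therefore remain. Does the network merely expose the noise in its labels, or does it amplify that noise? And when, during training, is robustness lost?

### 1.2 Contributions

We answer both questions for the deep ReLU NTK in every fixed dimension. Write $\Lambda=\log(e^e+nr^d)$.

- **Exact Risk of the Overfitted Network:** For $d\ge2$, the adversarial risk has order $\Lambda^2/\log\Lambda$ under Gaussian noise and $(\Lambda/\log\Lambda)^2$ under bounded noise. The lower bound of [10] is sharp only for $d=1$. In higher dimensions the network is less robust than the best interpolant by an unbounded factor.

- **The Adversarial Learning Curve:** We give one formula for all training times and radii, with the exception for $d=2$ noted above. The risk starts to diverge at time $(n/\Lambda)^{1+1/d}$. It then grows linearly in time until it saturates.

- **The Role of the Kernel:** The upper bound rests on estimates for the influence of each label that hold for arbitrary point sets. They use the precise singularity of the ReLU kernel. For smoother Sobolev kernels, we show that the risk is polynomially large in $nr^d$.

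### 1.3 Other Related Works

**Standard Risk of Kernel Interpolation.** Inconsistency in fixed dimension is proved in [18, 3, 8, 13]. Mallinar et al. [16] predicted a bounded $L^2$ risk, and Barzilai and Shamir [1] proved a nearly bounded one. Exact $L^2$ learning curves before the interpolation regime are given in [14]. Adversarial lower bounds for ridgeless estimators in high dimension appear in [7, 9].

**Stability of Interpolation.** De Marchi and Schaback [6] bound the Lagrange functions of Sobolev kernels on quasi-uniform point sets. Random samples are not quasi-uniform, and their gaps and close pairs determine our rates. Close pairs also cause the spikes of univariate minimum norm ReLU networks found by Joshi, Vardi and Srebro [12]. Our pointwise influence bound was suggested by the estimates of Mayboroda and Maz'ya [20] for polyharmonic functions in arbitrary domains. The proof given here does not use their results.

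## 2 Problem Setup

### 2.1 Adversarial Risk

We observe $Y_i=f^*(X_i)+\xi_i$ for $i=1,\dots,n$, with $X_i\in\Omega=[0,1]^d$.

**Definition 2.1 (Adversarial Risk).** For $0\le r\le\sqrt d$,
$$R_A(\hat f,f^*)=\mathbb E\sup_{x'\in\Omega,\ |x'-X|\le r}|\hat f(x')-f^*(X)|^2,$$
where the expectation is over the training data and an independent test point $X$ distributed as $X_1$.

### 2.2 The NTK Estimator

We use the network of [15, 10], with $L\ge2$ hidden layers. Put
$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi}.$$
Let $\tilde x=(x,1)$, and let $u$ be the cosine of the angle between $\tilde x$ and $\tilde x'$. With superscripts denoting composition, the NTK is
$$K^{NT}(x,x')=|\tilde x||\tilde x'|\sum_{j=0}^L\kappa_1^{(j)}(u)\prod_{l=j}^{L-1}\kappa_0\big(\kappa_1^{(l)}(u)\big)+1.\tag{2.1}$$
Let $\mathbf K$ be its Gram matrix and $\mathbf k_x=(K^{NT}(x,X_i))_{i\le n}$. All our NTK results concern the infinite-width gradient flow predictor
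$$\hat f_t(x)=\mathbf k_x^\top\mathbf K^{-1}\big(I-e^{-t\mathbf K/n}\big)Y,\qquad 1\le t\le\infty .$$
Its endpoint $\hat f_\infty$ is the minimum norm interpolant. The *adversarial variance* $V(t,r)$ is the adversarial risk of $\hat f_t$ when $f^*=0$.

### 2.3 Sobolev Spaces

We write $\|\cdot\|_s$ for the norm of $H^s(\mathbb R^d)$, $s\in\mathbb R$. The space $H^s(\Omega)$ consists of restrictions and carries the quotient norm. Throughout,
$$m=\frac{d+1}{2}.$$
We use the following known fact, which builds on [2, 5].

**Lemma 2.2 ([10, Lemma 4.1]).** *The RKHS of $K^{NT}$ on $\Omega$ is $H^m(\Omega)$, with an equivalent norm.*

### 2.4 Technical Assumptions

**Assumption 1 (Covariates).** The $X_i$ are i.i.d., with a density bounded above and below by positive constants on $\Omega$.

**Assumption 2 (Noise).** The $\xi_i$ are i.i.d., independent of the covariates, with mean zero and variance $\sigma^2>0$. They are either Gaussian or bounded.

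Constants may depend on $d$, $L$, the density bounds, the noise law, and the Sobolev index and norm bound of the target. They never depend on $n$, $r$ or $t$. We take $n$ larger than such a constant.

### 2.5 Goal of the Paper

We address three questions, in Sections 3, 4 and 5 respectively.

1. What is the order of $R_A(\hat f_\infty,f^*)$?
2. How does the adversarial risk evolve with $t$?
3. Does the answer depend on the smoothness of the kernel?

## 3 Overfitted NTK Networks Amplify Label Noise

### 3.1 Main Theorem

Recall that $\Lambda=\log(e^e+nr^d)$, and define
$$\Gamma(u)=\begin{cases}u,&d=1,\\ u^2/\log u,&d\ge2.\end{cases}$$

**Proposition 3.1 (Lower Bound).** *Let $f^*$ be any measurable function. Under Gaussian noise, $R_A(\hat f_\infty,f^*)\gtrsim\sigma^2\Gamma(\Lambda)$. Under bounded noise with $d\ge2$, $R_A(\hat f_\infty,f^*)\gtrsim(\Lambda/\log\Lambda)^2$.*

**Proposition 3.2 (Upper Bound).** *Let $f^*\in H^s(\Omega)$ with $s>d/2$. Under Gaussian noise, $R_A(\hat f_\infty,f^*)\lesssim\Gamma(\Lambda)$. Under bounded noise with $d\ge2$, $R_A(\hat f_\infty,f^*)\lesssim(\Lambda/\log\Lambda)^2$.*

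Together they give the exact order.

**Theorem 3.3 (Adversarial Risk of the Interpolant).** *Let $f^*\in H^s(\Omega)$ with $s>d/2$. Uniformly in $0\le r\le\sqrt d$,*
$$R_A(\hat f_\infty,f^*)\asymp\begin{cases}\Lambda,& d=1,\ \text{Gaussian noise},\\[2pt] \Lambda^2/\log\Lambda,& d\ge2,\ \text{Gaussian noise},\\[2pt] (\Lambda/\log\Lambda)^2,& d\ge2,\ \text{bounded noise}.\end{cases}$$

See Appendix B for the proofs.

**Remark 3.1.** The best interpolating rule has risk $O(\Lambda)$ under Gaussian noise and $O(1)$ under bounded noise [17, Theorem 2]. For $d\ge2$, most of the vulnerability is therefore caused by the way the network interpolates. The unbounded tails of Gaussian noise contribute only a factor $\log\Lambda$.

**Remark 3.2.** Taking $r=\sqrt d$ gives the uniform norm. For example, if $d\ge2$ and the labels are independent fair signs, then $(\mathbb E\|\hat f_\infty\|_\infty^2)^{1/2}\asymp\log n/\log\log n$.

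### 3.2 The Influence of a Single Label

Write $\hat f_\infty(x)=\sum_iw_i(x)Y_i$, and put
$$\rho(x)=\min_i|x-X_i|,\qquad q_i=\min_{j\ne i}|X_i-X_j|.$$
The main tool for the upper bound is deterministic.

**Theorem 3.4 (Influence Bounds).** *For arbitrary distinct points $X_1,\dots,X_n\in\Omega$, every $x\in\Omega$ and every $R>0$,*
$$|w_i(x)|\lesssim1,\qquad w_i(x)^2\,|x-X_i|\lesssim\rho(x),\tag{3.1}$$
$$\sum_{i:\,|X_i-x|\ge R}w_i(x)^2\min(q_i,R)\lesssim\frac{\rho(x)^2}{R}.\tag{3.2}$$
*The constants depend only on $d$ and $L$.*

Thus a single label has bounded influence, however close its neighbors are. Amplification is a collective effect. Informally, the function $|x-a|-|x-b|$ is as large far from a close pair $a,b$ as it is on the pair itself. Fitting two different labels at $a$ and $b$ can therefore change the prediction by a constant throughout the surrounding gap in the data.

When $d\ge2$, we place $J$ such pairs on a hypersurface so that their effects add up. This pattern has probability about $e^{-CJ\log\Lambda}$, apart from the cost of the gap. It occurs inside an attack region for $J\asymp\Lambda/\log\Lambda$. The upper bound shows that nothing worse occurs.

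## 4 Robustness Is Lost Before Consistency

### 4.1 The Adversarial Learning Curve

For $1\le t\le\infty$, define
$$\Lambda_t=\log\Big(e^e+r^d\min\{n,\,t^{\frac d{d+1}}\}\Big),\qquad S=t\Big(\frac{\Lambda_t}{n}\Big)^{1+\frac1d}.$$

**Theorem 4.1 (Adversarial Variance at All Times).** *Assume Gaussian noise. If $d\ne2$, then uniformly in $t$ and $r$,*
$$V(t,r)\asymp\sigma^2\min\Big\{S^{\frac d{d+1}}+S,\ \Gamma(\Lambda_t)\Big\}.\tag{4.1}$$
*If $d=2$, the upper bound in (4.1) holds, and*
$$V(t,r)\gtrsim\sigma^2\min\Big\{S^{2/3}+\frac{S}{\log^3(e+S/\Lambda_t)},\ \Gamma(\Lambda_t)\Big\}.\tag{4.2}$$

For $d=2$ the two bounds match outside the window $\Lambda\ll S\ll\Lambda^2\log^2\Lambda$. Inside it they differ by a factor $O(\log^3\Lambda)$, which we have not removed.

**Theorem 4.2 (Full Learning Curve).** *Assume Gaussian noise and fix $B>0$. For every $d\ge1$, uniformly in $t$ and $r$,*
$$\sup_{\|f^*\|_{H^m(\Omega)}\le B}R_A(\hat f_t,f^*)\asymp r^2+\frac1t+V(t,r).$$

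See Appendix C for the proofs.

### 4.2 The Time at Which Robustness Is Lost

Put $t_1=(n/\Lambda)^{1+1/d}$. We always have $S\le t/t_1$. For $t\gtrsim t_1$ we have $\Lambda_t\asymp\Lambda$, and hence $S\asymp t/t_1$. For $d\ge3$, Theorem 4.1 reads as follows.

| Training time | Order of $V/\sigma^2$ | What the attack in the proof uses |
|---|---|---|
| $t\le t_1$ | $\Lambda_t\,t^{d/(d+1)}/n$ | typical regions of the sample |
| $t_1\le t\le t_1\Lambda$ | $t/t_1$ | unusually sparse regions |
| $t_1\Lambda\le t\le t_1\Lambda^2/\log\Lambda$ | $t/t_1$ | a growing number of close pairs in a gap |
| $t\ge t_1\Lambda^2/\log\Lambda$ | $\Lambda^2/\log\Lambda$ | about $\Lambda/\log\Lambda$ close pairs in a gap |

The following consequence holds in every dimension, including $d=2$.

**Corollary 4.3 (Sharp Threshold).** *Let the noise be Gaussian, $f^*\in H^m(\Omega)$, and let $r\to0$, $nr^d\to\infty$ and $t\to\infty$ as $n\to\infty$. Then $R_A(\hat f_t,f^*)\to0$ if and only if $t/t_1\to0$, and $R_A(\hat f_t,f^*)\to\infty$ if and only if $t/t_1\to\infty$. For $t_1\ll t\ll n^{1+1/d}$, the standard risk tends to zero while the adversarial risk tends to infinity.*

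## 5 Smoother Kernels Are Polynomially Vulnerable

The polylogarithmic bound of Theorem 3.3 does not extend to all Sobolev kernels.

**Proposition 5.1.** *Replace $K^{NT}$ by a kernel whose RKHS is norm-equivalent to $H^{d/2+\alpha}(\Omega)$, where $\alpha>1$ is not an integer. If $nr^d$ exceeds a constant, then the minimum norm interpolant satisfies $R_A(\hat f_\infty,f^*)\gtrsim(nr^d)^{2/d}$ for every $f^*$.*

This covers the Matérn kernels of orders $3/2$ and $5/2$. The ReLU NTK has $\alpha=1/2$. See Appendix D for the proof.

## 6 Conclusion and Future Directions

We have determined how much adversarial risk standard training creates in the NTK regime, and when it does so. In dimension at least two the network amplifies label noise, so even bounded labels lead to unbounded risk.

Three problems remain open. The first is the gap between (4.1) and (4.2) in the plane. The second is the exact rate for other kernels, in particular for $0<\alpha\le1$ with $\alpha\neq1/2$. The third is whether groups of close pairs have the same effect on networks that learn features.

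## References

[1] D. Barzilai and O. Shamir. Generalization in kernel regression under realistic assumptions. ICML, 2024.

[2] A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[3] S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. COLT, 2022.

[4] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.

[5] G. Chen, Y. Li and Q. Lin. On the impacts of the random initialization in the neural tangent kernel theory. NeurIPS, 2024.

[6] S. De Marchi and R. Schaback. Stability of kernel-based interpolation. *Adv. Comput. Math.*, 2010.

[7] K. Donhauser, A. Ţifrea, M. Aerni, R. Heckel and F. Yang. Interpolation can hurt robust generalization even when there is no noise. NeurIPS, 2021.

[8] M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.

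[9] Y. Hao and T. Zhang. The surprising harmfulness of benign overfitting for adversarial robustness. Preprint, 2024.

[10] Y. Hou, J. Peng and Y. Yang. Adversarial robustness of NTK neural networks. arXiv:2604.25965, 2026.

[11] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[12] N. Joshi, G. Vardi and N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. ICLR, 2024.

[13] K. Karhadkar, A. Sietsema, D. Needell and G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825, 2026.

[14] Y. Li, W. Gan, Z. Shi and Q. Lin. Generalization error curves for analytic spectral algorithms under power-law decay. Preprint, 2024.

[15] Y. Li, Z. Yu, G. Chen and Q. Lin. On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. *JMLR*, 2024.

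[16] N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. NeurIPS, 2022.

[17] J. Peng and Y. Yang. On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070, 2026.

[18] A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT, 2019.

[19] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

[20] S. Mayboroda and V. Maz'ya. Regularity of solutions to the polyharmonic equation in general domains. *Invent. Math.*, 2014.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Preliminaries

All measures below are finite real combinations of point masses. For a kernel $K$, write
$$K\mu=\int K(\cdot,y)\,d\mu(y),\qquad K(\mu,\nu)=\nu(K\mu),\qquad\|\mu\|_K^2=K(\mu,\mu).$$
Let $k(y,y')=e^{-|y-y'|}$. The Fourier transform of $e^{-a|y|}$ is $c_d\,a(a^2+|\eta|^2)^{-m}$, so the RKHS of $k$ on $\mathbb R^d$ is $H^m$.

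### A.1 A Normal Form for the NTK

The map $\Phi(x)=x/(1+|\tilde x|)$ is a smooth diffeomorphism from $\mathbb R^d$ onto the open unit ball. Let $U=\Phi(\Omega)$.

**Lemma A.1.** *There is a smooth $\omega>0$ such that $K^{NT}(x,x')=\omega(y)\omega(y')K(y,y')$ for $y=\Phi(x)$, $y'=\Phi(x')$, where $K$ has the following properties.*

*(a) Its RKHS $\mathcal H$ on $U$ is $H^m(U)$, and $\|\mu\|_K\asymp\|\mu\|_{-m}$ for measures on $U$.*

*(b) The kernel $E=K-k$ satisfies $|E(\mu,\nu)|\lesssim\|\mu\|_{-m-1}\|\nu\|_{-m-1}$ for measures on $U$. So does $E'=K+|y-y'|$.*

*Proof.* Let $\theta$ be the angle between $\tilde x$ and $\tilde x'$. Then $\kappa_0(\cos\theta)=1-\theta/\pi$ and
$$\kappa_1(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}=1-\frac{\theta^2}2+O(\theta^3).$$
Hence $\arccos\kappa_1(\cos\theta)=2\arcsin\sqrt{(1-\kappa_1(\cos\theta))/2}$ extends analytically to a neighborhood of $[0,\pi]$ and equals $\theta+O(\theta^2)$.

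The sum in (2.1) is therefore an analytic function of the chord length $\tau=2\sin(\theta/2)\in[0,2)$. Its derivative at zero is $-L(L+1)/(2\pi)$. Separating even and odd powers near zero, we can write it as $F_0(\tau^2)-\tau F_1(\tau^2)$, with $F_0,F_1$ smooth and $F_1(0)>0$.

Since $\Phi(x)$ is the stereographic projection of $\tilde x/|\tilde x|$,
$$\tau=\frac{2|y-y'|}{\sqrt{(1+|y|^2)(1+|y'|^2)}}.$$
Thus $K^{NT}=G_0(y,y')-G_1(y,y')|y-y'|$, with $G_0,G_1$ smooth and symmetric and $G_1(y,y)>0$. Take $\omega(y)=G_1(y,y)^{1/2}$. Part (a) follows from Lemma 2.2, the invariance of Sobolev spaces under smooth changes of variable and smooth positive multipliers, and duality.

After normalization, the coefficient of $-|y-y'|$ is symmetric and equals one on the diagonal. Its first derivatives therefore vanish there. Taylor's formula gives
$$E'(y,y')=G(y,y')+\sum_{|\beta|=2}G_\beta(y,y')\,(y-y')^\beta|y-y'|$$
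with smooth $G,G_\beta$. A smooth compactly supported cutoff of $1$, or of $z^\beta|z|$, has Fourier transform $O((1+|\eta|)^{-d-3})$. Since $d+3=2(m+1)$, the corresponding convolution kernel satisfies the bound in (b).

To include the smooth coefficients, cut them off outside a neighborhood of $U\times U$ and expand them in Fourier series. The Fourier coefficients decay faster than every power, while multiplication by $e^{i\langle\eta,y\rangle}$ has norm $O((1+|\eta|)^{m+1})$ on $H^{-m-1}$. This proves (b) for $E'$. The kernel $k+|y-y'|$ has the same form, which gives (b) for $E$. ∎

### A.2 Reduction to a Weighted Sum of the Noise

We now work in $U$ and write $X_i$ for $\Phi(X_i)$. A ball of radius $s\lesssim1$ centered in $U$ has probability of order $s^d$. Fix the test point, and let $\mathcal B\subset U$ be the image of its attack region. Then $\mathcal B$ has diameter $O(r)$ and contains a Euclidean ball of radius $cr$. All estimates are uniform in the test point. Put
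$$\lambda=\frac nt,\qquad\ell=t^{-\frac1{d+1}},\qquad h=\Big(\frac{\Lambda_t}n\Big)^{\frac1d}.$$
For finite $t$,
$$\frac\ell\lambda=\frac1{n\ell^d},\qquad\frac{\Lambda_t\ell}\lambda=S^{\frac d{d+1}},\qquad\frac{\Lambda_th}\lambda=S.\tag{A.1}$$

Let $a(x)\in\mathbb R^n$ be the minimizer in
$$P(x)^2=\min_a\ \Big\|\delta_x-\sum_ia_i\delta_{X_i}\Big\|_K^2+\lambda\sum_i\frac{a_i^2}{\omega(X_i)^2}.\tag{A.2}$$
The ridge weights $(\mathbf K+\lambda I)^{-1}\mathbf k_x$ have entries $\omega(x)a_i(x)/\omega(X_i)$. Define
$$\zeta_i=\frac{\xi_i}{\omega(X_i)},\qquad Z(x)=\sum_ia_i(x)\zeta_i,\qquad W=\mathbb E\sup_{x\in\mathcal B}Z(x)^2 .$$
We write $\mathbb E_\xi$ for expectation conditional on the covariates.

**Lemma A.2.** *(a) For every $f^*$, $R_A(\hat f_t,f^*)\ge V/4$. Replacing $\xi$ by $\xi-\xi'$, with $\xi'$ an independent copy, changes $V$ by a factor between $1$ and $4$.*

*(b) If the noise is Gaussian or $t=\infty$, then $V$ is comparable to the average of $W$ over the test point.*

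*(c) For Gaussian noise, $W$ is nondecreasing in $t$, and multiplying $t$ by $A\ge1$ multiplies $W$ by at most $A^2$.*

*Proof.* Given the covariates and test point, the loss is $\|b+T\xi\|_\infty^2$ for a fixed function $b$ and a linear map $T$. Jensen's inequality and the triangle inequality give
$$\mathbb E_\xi\|T\xi\|_\infty^2\le\mathbb E_\xi\|T(\xi-\xi')\|_\infty^2\le4\,\mathbb E_\xi\|b+T\xi\|_\infty^2,$$
which proves (a).

For centered Gaussian processes, the expected squared supremum norm is monotone in the covariance: add an independent process and apply Jensen's inequality. The ratio of the gradient flow filter $(1-e^{-s/\lambda})/s$ to the ridge filter $1/(s+\lambda)$ lies in $[1,2]$. This proves (b), the case $t=\infty$ being immediate. Comparing two ridge filters proves (c). ∎

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $B(0,1/2)$ and supported in the open unit ball. Put $\chi_{x,s}=\chi((\cdot-x)/s)$. If the open balls $B(x_i,s_i)$ are disjoint and $s_i\le2$, then, as in [18, 3],
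$$\Big\|\sum_ic_i\chi_{x_i,s_i}\Big\|_m^2\lesssim\sum_i\frac{c_i^2}{s_i}.\tag{A.3}$$
For one bump this is scaling. For the sum, integer-order derivatives have disjoint supports, and at most two bumps contribute at any pair of points in the Slobodeckij integral.

Lemma A.1(a) gives $\|\delta_x-\delta_y\|_K^2\lesssim|x-y|$. Using equal weights in (A.2), we get
$$P(x)^2\lesssim s+\lambda/j\quad\text{if }B(x,s)\text{ contains }j\ge1\text{ sample points}.\tag{A.4}$$
Finally, Cauchy–Schwarz gives, for every $g\in\mathcal H$,
$$\Big|g(x)-\sum_ia_i(x)g(X_i)\Big|\le P(x)\|g\|_{\mathcal H}.\tag{A.5}$$

### A.3 Tools for the Lower Bounds

**Lemma A.3 (Localization).** *Let the noise be symmetric. Let $B_1,\dots,B_M$ be disjoint balls and $x_1,\dots,x_M\in\mathcal B$, all depending only on the covariates. Put $Z_u=\sum_{X_i\in B_u}a_i(x_u)\zeta_i$. Then*
$$\mathbb E_\xi\sup_{\mathcal B}Z^2\ge\mathbb E_\xi\max_uZ_u^2.$$
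*If the noise is Gaussian and $\sum_{X_i\in B_u}a_i(x_u)^2\ge v$ for all $u$, the right side is at least $c\sigma^2v\log(1+M)$.*

*Proof.* Multiply the noise in each $B_u$ by an independent fair sign $\varepsilon_u$, and call the resulting process $Z^\varepsilon$. It has the same law as $Z$, and $Z_u=\mathbb E_\varepsilon[\varepsilon_uZ^\varepsilon(x_u)]$. Jensen's inequality gives the first claim. The second holds because the $Z_u$ are conditionally independent Gaussian variables. ∎

**Lemma A.4 (Typical Regions).** *For Gaussian noise, $W\gtrsim\sigma^2\Lambda_t\min\{1,1/(n\ell^d)\}$.*

*Proof.* Let $A$ be a large constant. By Lemma A.2(c), it suffices to treat $n^{-1/d}\le\ell\le1/A$. Choose $M\gtrsim1+(r/\ell)^d$ points of $\mathcal B$ at mutual distances at least $2A\ell$.

Call such a point $x$ good if $B(x,\ell)$ contains at least $cn\ell^d$ sample points and $B(x,A\ell)$ contains at most $C_An\ell^d$. By the Paley–Zygmund and Markov inequalities, this has probability bounded below, with $c$ independent of $A$.

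At a good point, (A.4) gives $P(x)^2\le C\ell$. Apply (A.5) to $g=\chi_{x,A\ell}$. We get $\sum_ia_i(x)g(X_i)\ge1-CA^{-1/2}\ge1/2$, and hence
$$\sum_{X_i\in B(x,A\ell)}a_i(x)^2\gtrsim\frac1{n\ell^d}.$$
By concavity, the number $M'$ of good points satisfies $\mathbb E\log(1+M')\ge(\mathbb EM'/M)\log(1+M)\gtrsim\Lambda_t$. Now apply Lemma A.3. ∎

A *pattern* is a family of disjoint measurable sets $F_1,\dots,F_j\subset B(0,R)$. It *occurs* in $B(z,R)$ if this ball contains exactly $j$ sample points, one in each $z+F_i$.

**Lemma A.5 (Rare Patterns).** *There are positive constants $\gamma,c_*,c,\Lambda_0$ with the following property. Suppose $\Lambda_t\ge\Lambda_0$, $R=\gamma h$, $j\le\Lambda_t$ and*
$$\prod_{i=1}^j(c_*n|F_i|)\ge e^{-\Lambda_t/8}.$$
*Then, with probability at least $c$, the pattern occurs in at least $e^{\Lambda_t/2}$ disjoint balls contained in $\mathcal B$.*

*Proof.* The set $\mathcal B$ contains $M\gtrsim nr^d/\Lambda_t\gtrsim e^{\Lambda_t}/\Lambda_t$ disjoint balls $B(z,R)$. Let $O_z$ be the event of occurrence in $B(z,R)$, let $p_z$ be the probability of this ball, and put $\pi_z=\prod_i\mathbb P(X_1\in z+F_i)$. Write $(n)_j$ for the falling factorial. Take $c_*$ to be half the lower density bound. As $j\le\Lambda_t\lesssim\log n$,
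$$\mathbb P(O_z)=(n)_j\pi_z(1-p_z)^{n-j}\ge e^{-\Lambda_t/8-C\gamma^d\Lambda_t}\ge e^{-\Lambda_t/4}$$
for small $\gamma$. For two distinct balls,
$$\mathbb P(O_z\cap O_{z'})=(n)_{2j}\pi_z\pi_{z'}(1-p_z-p_{z'})^{n-2j}\le\frac{\mathbb P(O_z)\mathbb P(O_{z'})}{(1-p_z)^j(1-p_{z'})^j}\lesssim\mathbb P(O_z)\mathbb P(O_{z'}).\tag{A.6}$$
The expected number of occurrences exceeds $2e^{\Lambda_t/2}$ when $\Lambda_0$ is large. The Paley–Zygmund inequality finishes the proof. ∎

## B Proof of Section 3

### B.1 Proof of Theorem 3.4

**Lemma B.1.** *Let $\mathcal Z\subset U$ be finite and $z\in\mathcal Z$. Let $b$ be the measure on $\mathcal Z$ such that $Kb$ equals one at $z$ and zero on $\mathcal Z\setminus\{z\}$. Define $b^0$ in the same way for $k$. Then $\|b^0\|_{-m-1}\lesssim1$, and*
$$|b(fg)|\lesssim\|f\|_m\|g\|_m\qquad\text{whenever }f(z)=g(z)=0.$$

*Proof.* Work first in the RKHS of $k$. Put $\phi_y=k(y,\cdot)$ and $\psi=kb^0$, so that $\|\psi\|^2=k(b^0,b^0)=b^0_z$. In the Hilbert tensor square, consider
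$$T=\sum_{y\in\mathcal Z}b_y^0\,\phi_y\otimes\phi_y-\psi\otimes\phi_z-\phi_z\otimes\psi.$$
Let $k^2$ be the pointwise square of $k$. Expanding, and using the values of $\psi$ on $\mathcal Z$, gives $\|T\|^2=k^2(b^0,b^0)-4b_z^0+2b_z^0+2$. That is,
$$\|T\|^2+(2k-k^2)(b^0,b^0)=2.$$
The Fourier transform of $2e^{-|y|}-e^{-2|y|}$ is
$$2c_d\big[(1+|\eta|^2)^{-m}-(4+|\eta|^2)^{-m}\big]\asymp(1+|\eta|^2)^{-m-1}.$$
Hence $\|T\|^2\le2$ and $\|b^0\|_{-m-1}\lesssim1$. If $f(z)=g(z)=0$, then $b^0(fg)=\langle T,f\otimes g\rangle$. This proves the product bound for $b^0$.

Now let $\nu=b-b^0$. On $\mathcal Z$ we have $K\nu=-Eb^0$. By Lemma A.1,
$$\|\nu\|_K^2=-E(\nu,b^0)\lesssim\|\nu\|_{-m-1}\lesssim\|\nu\|_K.$$
Thus $\|\nu\|_{-m}\lesssim1$. Since $H^m$ is an algebra, $|\nu(fg)|\lesssim\|f\|_m\|g\|_m$. ∎

*Proof of Theorem 3.4.* The map $\Phi$ is bi-Lipschitz on $\Omega$, and $\omega\asymp1$. It therefore suffices to prove (3.1) and (3.2) for $a(x)$ in $U$, with $\lambda=0$. They are trivial if $x$ is a sample point.

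Otherwise take $\mathcal Z=\{x,X_1,\dots,X_n\}$. By block inversion, the column of the inverse Gram matrix indexed by $x$ is the measure
$$P(x)^{-2}\Big(\delta_x-\sum_ia_i(x)\delta_{X_i}\Big).$$
Also, $P(x)^2\lesssim\rho(x)$.

Apply Lemma B.1 at $z=X_i$. Let $f$ be the minimum norm function that equals one at $x$ and zero at every sample point. It has an extension with $\|f\|_m\lesssim1/P(x)$. Let $g=\chi_{x,|x-X_i|}$. By symmetry of the inverse Gram matrix, $b(fg)=-a_i(x)/P(x)^2$. Therefore $|a_i(x)|\lesssim P(x)|x-X_i|^{-1/2}$. This proves (3.1), since $\rho(x)\le|x-X_i|$.

For (3.2) we may assume $R\le2$. Put $s_i=\min(q_i,R)$, and let $Q=\sum_{|X_i-x|\ge R}a_i(x)^2s_i$. Apply the lemma at $z=x$ with
$$f=\sum_{|X_i-x|\ge R}a_i(x)s_i\,\chi_{X_i,s_i/2},\qquad g=\chi_{0,2}-\chi_{x,R}.$$
By (A.3), we obtain $Q/P(x)^2\lesssim Q^{1/2}R^{-1/2}$. This proves (3.2). ∎

### B.2 Upper Bound

Throughout this subsection $\lambda=0$.

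#### B.2.1 The noise term for $d\ge2$

Let $C_0$ be large and $C_0\Lambda\le p\le n$. Put $h_p=(p/n)^{1/d}$ and $\delta=1/(4d)$. For $j\ge0$, put
$$R_j=2^jh_p,\qquad s_j=p^{-3/4}2^{-(1-\delta)j}h_p.$$

**Lemma B.2.** *There is an event $\mathcal G_p$ of probability at least $1-e^{-cp}$ on which, for all $x\in\mathcal B$:*

*(i) $\rho(x)\le2h_p$;*

*(ii) if $R_j\le4$, at most $2^{1+j/4}p/\log p$ indices satisfy $|X_i-x|\le R_j$ and $q_i<s_j$;*

*(iii) for every $j\ge0$, $|X_i-x|\le R_j$ implies $q_i\ge e^{-p}4^{-j}h_p$.*

*Proof.* Cover $\mathcal B$ by $O(e^\Lambda)$ balls $B(z,h_p)$ with $z\in\mathcal B$. Since $C_0$ is large, it suffices to bound the failure probability in one such ball by $Ce^{-cp}$.

The ball is empty with probability at most $e^{-cp}$, which handles (i). The expected number of pairs at distance less than $e^{-p}4^{-j}h_p$, with one member in $B(z,2R_j)$, is $O(p^2e^{-dp}2^{-jd})$. Summing over $j$ handles (iii).

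For (ii), the ball $B(z,3R_j)$ contains at most $Cp2^{jd}$ sample points, except with probability $e^{-p2^{jd}}$. Condition on which indices fall in this ball, and reveal these points in order. They are independent with density $O(R_j^{-d})$. Call a point a *hit* if it lies within $2s_j$ of an earlier one. The number of hits is stochastically dominated by a binomial variable with mean at most
$$C(p2^{jd})^2(s_j/R_j)^d=Cp^{2-3d/4}2^{j/4}\le C\sqrt p\,2^{j/4}.$$
The probability of at least $u=2^{j/4}p/\log p$ hits is thus at most
$$\big(C\log p/\sqrt p\big)^u\le\exp(-p2^{j/4}/4).$$

Points that are not hits are more than $2s_j$ apart. If such a point lies in $B(z,2R_j)$ and has $q_i<s_j$, its nearest neighbor is therefore a hit. Different such points have different nearest neighbors. The count in (ii) is consequently at most twice the number of hits. Summing the failure probabilities over $j$ completes the proof. ∎

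**Lemma B.3 (Structure of the Weights).** *On $\mathcal G_p$, every $x\in\mathcal B$ admits a decomposition $a(x)=a'+a''$ with*
$$|a'|_1+|a'|_2^2\lesssim\frac p{\log p},\qquad|a''|_2^2\lesssim p^{3/4}.$$
*For $0<\epsilon\le1$, the set $a(\mathcal B)\subset\mathbb R^n$ has a Euclidean $\epsilon$-net whose log-cardinality is $O(p+\log(1/\epsilon))$.*

*Proof.* Let $I_0=\{i:|X_i-x|\le R_0\}$ and $I_j=\{i:R_{j-1}<|X_i-x|\le R_j\}$ for $j\ge1$. These sets are empty when $R_j>4$. Let $a'$ keep the coordinates $i\in I_j$ with $q_i<s_j$, and let $a''$ keep the others.

By (3.1) and (i), $|a_i(x)|\lesssim2^{-j/2}$ on $I_j$. Together with (ii), this gives the bounds on $a'$. For $j\ge1$, (3.2) with $R=R_{j-1}$ gives
$$\sum_{i\in I_j}(a_i'')^2\lesssim\frac{h_p^2}{R_{j-1}s_j}\lesssim p^{3/4}2^{-\delta j}.$$
For $j=0$, use $R=\max(\rho(x),s_0/2)$. The indices at distance at least $R$ contribute $O(\rho(x)/s_0)=O(p^{3/4})$. At most one index with $q_i\ge s_0$ is closer, and it contributes $O(1)$. This proves the bound on $a''$. The same estimates give
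$$\sum_{|X_i-x|>R_j}a_i(x)^2\lesssim p2^{-\delta j}.\tag{B.1}$$

The measure $\sum_i(a_i(x)-a_i(y))\delta_{X_i}$ is an orthogonal projection of $\delta_x-\delta_y$ for $\|\cdot\|_K$. Testing it against the bumps in (A.3) gives
$$\sum_iq_i\big(a_i(x)-a_i(y)\big)^2\lesssim|x-y|.$$
Let $x,y\in\mathcal B$ with $|x-y|\le h_p$, and let $j\ge1$. Use this bound and (iii) inside $B(x,R_j)$. Outside, use (B.1) for both $x$ and $y$. We obtain
$$|a(x)-a(y)|_2^2\lesssim e^p4^j\frac{|x-y|}{h_p}+p2^{-\delta j}.$$
Choosing $8^j\asymp h_p/|x-y|$ bounds the right side by $Ce^p(|x-y|/h_p)^{\delta/3}$. Since $(r/h_p)^d\le e^\Lambda$, the covering estimate follows. ∎

In both cases of Assumption 2, $Z$ is conditionally sub-Gaussian for the metric $|a(x)-a(y)|_2$. Let $\mathcal N\subset\mathcal B$ correspond to a $1$-net of size $e^{Cp}$. Chaining from this net [21, Chapter 8] gives, on $\mathcal G_p$,
$$\mathbb E_\xi\sup_{\mathcal B}Z^2\lesssim\mathbb E_\xi\max_{\mathcal N}Z^2+p.$$
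For Gaussian noise, the right side is $O(p\cdot p/\log p)$. For bounded noise, bound the contribution of $a'$ by $C|a'|_1$, and apply the sub-Gaussian maximal inequality only to $a''$. The result is
$$O\big((p/\log p)^2+p^{7/4}\big)=O\big((p/\log p)^2\big).$$

Take $p_l=2^lC_0\Lambda$, stopping at the first $l$ with $e^{-cp_l}\le n^{-2}$. The last $p_l$ is $O(\log n)$. Apply the preceding bound at the first $l$ for which $\mathcal G_{p_l}$ holds. For $l\ge1$, this index is the first with probability at most $e^{-cp_{l-1}}$. If none of the events holds, (3.1) gives $\mathbb E_\xi\sup Z^2\lesssim n^2$, and this case contributes $O(1)$. Summing gives $W\lesssim\Lambda^2/\log\Lambda$ for Gaussian noise and $W\lesssim(\Lambda/\log\Lambda)^2$ for bounded noise.

#### B.2.2 The noise term for $d=1$

Let $Z^0=k\beta$ be the Laplace kernel interpolant of $\zeta$. It satisfies $f''=f$ between sample points and decays outside their convex hull. Hence $|Z^0(x)|$ is at most the larger of the values $|\zeta_i|$ at the adjacent sample points. Only the sample points in $\mathcal B$, and at most two more, are relevant. It follows that $\mathbb E\sup_{\mathcal B}(Z^0)^2\lesssim\Lambda$.

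Let $\mu_x=\delta_x-\sum_ia_i(x)\delta_{X_i}$. Since $K(\mu_x,\beta)=0$, we have $Z(x)-Z^0(x)=E(\mu_x,\beta)$. Thus
$$|Z(x)-Z^0(x)|^2\lesssim\rho(x)\|\beta\|_{-m-1}^2.$$
Lemma B.1 and independence of the noise give $\mathbb E_\xi\|\beta\|_{-m-1}^2\lesssim n$. The covering argument for Lemma B.2(i) gives $\mathbb E\sup_{\mathcal B}\rho\lesssim\Lambda/n$. Therefore $W\lesssim\Lambda$.

#### B.2.3 The signal term

It remains to show that the interpolant of the noiseless labels has bounded expected squared supremum on $\mathcal B$. We may assume $s\le m$. Extend $f=(f^*\circ\Phi^{-1})/\omega$ to $H^s(\mathbb R^d)$. Split it as $f=g+e$, where $g$ contains the frequencies below $n^{1/d}$. Then
$$\|g\|_\infty\lesssim1,\qquad\|g\|_m^2\lesssim n^{(d+1-2s)/d},\qquad\mathbb E\sum_ie(X_i)^2\lesssim n^{1-2s/d}.$$
With probability at least $1-n^{-2}$, all $x\in\mathcal B$ satisfy $\rho(x)\lesssim(\log n/n)^{1/d}$ and $|a(x)|_2^2\lesssim\log n$. For $d\ge2$ this follows from Lemmas B.2 and B.3. For $d=1$ it follows from B.2.2, which gives $|a(x)|_2^2\lesssim1+n\rho(x)$. By (A.5),
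$$\Big|\sum_ia_i(x)f(X_i)\Big|^2\lesssim\|g\|_\infty^2+\rho(x)\|g\|_m^2+|a(x)|_2^2\sum_ie(X_i)^2.$$
This event therefore contributes $O(1+n^{1-2s/d}\log n)=O(1)$. On its complement, (3.1) bounds the left side by $Cn^2$, which also contributes $O(1)$. Proposition 3.2 follows. ∎

### B.3 Lower Bound

We allow $\lambda\ge0$ in the next lemma, since it is also used for finite training times.

**Lemma B.4 (Close Pairs Add Up).** *Let $d\ge2$, let $J\ge1$ be an integer, and let $R\le1$. Put $D=1$ if $d\ge3$ and $D=\log(eJ)$ if $d=2$. There is a pattern of $2J+2$ balls in $B(0,R)$, each of radius at least $cRJ^{-6}$, with the following property. If it occurs in $B(z,R)\subset U$ and $\lambda\le cR/(JD^3)$, then some $x\in B(z,R)$ satisfies*
$$\sum_{X_i\in B(z,R)}|a_i(x)|\gtrsim J,\qquad\sum_{X_i\in B(z,R)}a_i(x)^2\gtrsim J.$$
*This holds whatever the sample is outside $B(z,R)$.*

*Proof.* Translate so that $z=0$, and write $I(\mu,\nu)=-\iint|y-y'|\,d\mu\,d\nu$.

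**Step 1: The pattern.** Consider the $2$-Lipschitz function
$$u(y)=\tfrac12\big(|y-e_1|+|y+e_1|\big)-|y-e_2|+\sqrt2-1.$$
It vanishes at $\pm e_1$, and $u(e_2)=u_*:=2\sqrt2-1$. The function
$$s\mapsto u(-se_2)=\sqrt{1+s^2}-s-2+\sqrt2$$
has a zero $s_*\in(0,1)$, at which its derivative is negative. Near $-s_*e_2$ we therefore have $\partial_2u\ge c_0>0$, and $\{u=0\}$ is a smooth hypersurface.

Choose $p_1,\dots,p_J$ from a regular grid of mesh $cJ^{-1/(d-1)}$ on a small patch of this hypersurface. They are $c/J$-separated and satisfy
$$\sum_{l'\ne l}|p_l-p_{l'}|^{-1}\le CJD\qquad\text{for each }l.$$
We will choose $c_1$ small, then $A$ large, then $c_2$ small. Put
$$b=\frac R{AD^2},\qquad q=\frac{c_1b}{JD},\qquad\epsilon=\frac{c_2b}{(JD)^2},\qquad x=be_2.$$
The pattern consists of the balls of radius $\epsilon$ about $\pm be_1$, $bp_l$ and $bp_l+qe_2$. They are disjoint. Since $D\le J$, we have $\epsilon\gtrsim RJ^{-6}$.

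**Step 2: The pairs reduce $P(x)$.** Let $u_b=b\,u(\cdot/b)$ and
$$\mu_0=\delta_x-\tfrac12(\delta_{be_1}+\delta_{-be_1}),\qquad\nu=\sum_{l=1}^J(\delta_{bp_l+qe_2}-\delta_{bp_l}).$$
The potential $v(y)=-\int|y-y'|\,d\mu_0(y')$ equals $u_b-(\sqrt2-1)b$. Hence $I(\mu_0,\mu_0)=bu_*$ and $I(\mu_0,\nu)\ge c_0Jq$. The inequality $|y+qe_2|+|y-qe_2|-2|y|\le q^2/|y|$ gives
$$I(\nu,\nu)\le2Jq+Cq^2J^2D/b\le3Jq$$
for small $c_1$. Thus $\mu=\mu_0-(c_0/3)\nu$ satisfies
$$I(\mu,\mu)\le bu_*-c_3b/D,\qquad c_3=c_0^2c_1/3.$$

Functions in $H^{m+1}$ are Lipschitz, so $\|\mu_0\|_{-m-1}+\|\mu\|_{-m-1}\lesssim b$. Lemma A.1(b) gives $\|\mu\|_K^2\le I(\mu,\mu)+Cb^2$, and $b^2\le b/(AD)$.

Move the atoms of $\mu$ other than $x$ to the corresponding sample points. This changes $\|\mu\|_K$ by at most $CJ\sqrt\epsilon$, and its square by at most $C\sqrt{c_2}\,b/D$. The resulting weights are a competitor in (A.2), with penalty at most $CJ\lambda$. Choose $A$ large and $c_2$ small, and then make the constant in the assumption on $\lambda$ small. We obtain
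$$P(x)^2\le bu_*-\frac{c_3b}{2D}.\tag{B.2}$$

**Step 3: A test function.** Let $g=\chi_{0,R}\,u_b$, so that $g(x)=bu_*$. On $U$,
$$g-K\mu_0=(\sqrt2-1)b\,\chi_{0,R}-(1-\chi_{0,R})v-E'\mu_0.$$
Each term on the right has $\mathcal H$-norm $O(bR^{-1/2})$. For the first this is (A.3). For the third it follows from Lemma A.1(b) by duality. For the second, $\mu_0$ has total mass zero, so $|\partial^\beta v(y)|\lesssim b|y|^{-|\beta|}$ when $|y|\ge2b$. A dyadic partition of unity then gives pieces of norm $O(b(2^lR)^{-1/2})$, $l\ge0$, which we sum.

Since $\|K\mu_0\|_{\mathcal H}^2=bu_*+O(b^2)$, it follows that
$$\|g\|_{\mathcal H}\le\sqrt{bu_*}\Big(1+\frac C{\sqrt A\,D}\Big).$$
For large $A$, this bound, (B.2) and (A.5) give
$$\sum_ia_i(x)g(X_i)\gtrsim\frac bD\asymp Jq.$$
The function $g$ vanishes outside $B(0,R)$. Every sample point inside is within $q+\epsilon$ of a zero of $u_b$, so $|g(X_i)|\le4q$. This proves the first inequality. The second follows by Cauchy–Schwarz. ∎

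Take $R=\gamma h$ and $J\le c\Lambda_t/\log\Lambda_t$, with $\Lambda_t$ large. Each ball $F_i$ of this pattern has $c_*n|F_i|\ge\Lambda_t^{-C}$, so Lemma A.5 applies if $c$ is small. Together with Lemma A.3, it gives for Gaussian noise
$$W\gtrsim\sigma^2\Lambda_tJ\qquad\text{whenever }1\le J\le\frac{c\Lambda_t}{\log\Lambda_t}\text{ and }\lambda JD^3\le ch.\tag{B.3}$$

*Proof of Proposition 3.1.* By Lemma A.2, it suffices to bound $W$ for symmetric noise and $\lambda=0$.

For Gaussian noise, Lemma A.4 gives $W\gtrsim\sigma^2\Lambda$. This settles $d=1$, and also bounded $\Lambda$. Otherwise apply (B.3) with $J=\lfloor c\Lambda/\log\Lambda\rfloor$.

For bounded noise and large $\Lambda$, use the same pattern. There is $c'>0$ with $\mathbb P(\xi_1\ge c')=\mathbb P(\xi_1\le-c')\ge c'$. In each ball where the pattern occurs, consider the event that all $2J+2$ noise values have magnitude at least $c'$ and the signs of their weights. Its conditional probability is at least $(c')^{2J+2}\ge e^{-\Lambda/2}$, and it implies $Z_u\gtrsim J$. These events are conditionally independent across the $e^{\Lambda/2}$ balls supplied by Lemma A.5. Lemma A.3 gives $W\gtrsim J^2$.

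Finally, for bounded $\Lambda$, use $V(\infty,r)\ge V(\infty,0)$. The right side depends on the noise only through $\sigma^2$, so the Gaussian case bounds it below. ∎

## C Proof of Section 4

### C.1 Upper Bound in Theorem 4.1

Let $t<\infty$ and $s_0=\max(\ell,h)$. Note that $(r/s_0)^d\le e^{\Lambda_t}$. For $s\ge s_0$, let $\mathcal F_s$ be the event that every ball $B(x,2s)$ with $x\in\mathcal B$ contains at least $cn\ell^d$ sample points. It is certain for $s\ge1$. For $s\le1$, a covering argument and the Chernoff bound give
$$\mathbb P(\mathcal F_s^c)\lesssim\exp\big(\Lambda_t-c\Lambda_t(s/s_0)^d\big).$$

On $\mathcal F_s$, (A.2) and (A.4) give $\lambda|a(x)|_2^2\lesssim s$ for $x\in\mathcal B$. Moreover, $a(x)-a(y)$ minimizes (A.2) with $\delta_x-\delta_y$ in place of $\delta_x$. Comparison with the zero vector gives $\lambda|a(x)-a(y)|_2^2\lesssim|x-y|$. Dudley's inequality yields, on $\mathcal F_s$,
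$$\mathbb E_\xi\sup_{\mathcal B}Z^2\lesssim\sigma^2\frac s\lambda\log\Big(2+\frac rs\Big)\lesssim\sigma^2\frac{\Lambda_ts}\lambda.$$
Apply this at the first $s=2^lCs_0$ for which $\mathcal F_s$ holds, and sum over $l\ge0$. By (A.1),
$$W\lesssim\sigma^2\frac{\Lambda_ts_0}{\lambda}\asymp\sigma^2\big(S^{\frac d{d+1}}+S\big).\tag{C.1}$$

This suffices if $S\le1$. If $S>1$, then $t^{d/(d+1)}>n/\Lambda_t$. Hence $e^{\Lambda_t}\ge nr^d/\Lambda_t$, and so $\Lambda_t\asymp\Lambda$. Monotonicity in $t$ and Section B.2 give $W\lesssim\sigma^2\Gamma(\Lambda_t)$. ∎

### C.2 Lower Bound in Theorem 4.1

The case $t=\infty$ is Proposition 3.1, so let $t<\infty$. If $\Lambda_t$ or $S$ is bounded by a constant, Lemma A.4 and (A.1) already give (4.1). We may therefore assume that both exceed a large constant.

**Sparse regions.** Let $R=\gamma h$, let $A$ be a large constant, and put $j=\lceil A\lambda/R\rceil$. Since $\lambda/h=\Lambda_t/S$, the ratio $j/\Lambda_t$ is as small as we wish. Divide $B(0,R/A)$ into $j$ sets $F_i$ of equal volume. Then $c_*n|F_i|\ge1$, so Lemma A.5 applies.

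If this pattern occurs in $B(z,R)$, then (A.4) gives $P(z)^2\le CR/A$. For large $A$, applying (A.5) to $g=\chi_{z,R}$ gives $\sum_{X_i\in B(z,R)}a_i(z)\ge1/2$. The squares of these weights sum to at least $1/(4j)$. By Lemma A.3,
$$W\gtrsim\sigma^2\Lambda_t/j\gtrsim\sigma^2\min(S,\Lambda_t).$$
This completes the proof when $d=1$, and also when $S\lesssim\Lambda_t$.

**Close pairs.** It remains to treat $d\ge2$ with $T=S/\Lambda_t=h/\lambda$ large. In (B.3), we can take
$$J\asymp\min\Big\{\frac{\Lambda_t}{\log\Lambda_t},\,T\Big\}\quad(d\ge3),\qquad J\asymp\min\Big\{\frac{\Lambda_t}{\log\Lambda_t},\,\frac T{\log^3(e+T)}\Big\}\quad(d=2).$$
Since $S^{d/(d+1)}\lesssim S/\log^3(e+S)$ for $S\ge1$, these choices give (4.1) and (4.2). ∎

### C.3 Proof of Theorem 4.2 and Corollary 4.3

We return to the original coordinates. Let $\bar f_t$ be the output of gradient flow on the noiseless labels. Let $\Sigma_n$ and $\Sigma$ be the empirical and population covariance operators on the RKHS of $K^{NT}$. Then $e=f^*-\bar f_t=\exp(-t\Sigma_n)f^*$. Both $e$ and $\bar f_t$ have bounded RKHS norm, and $\langle e,\Sigma_ne\rangle\lesssim1/t$.

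**Upper bound.** Extend $\bar f_t$ to $H^m(\mathbb R^d)\subset W^{1,2d}(\mathbb R^d)$. Morrey's inequality gives
$$\sup_{|x'-x|\le r}|\bar f_t(x')-\bar f_t(x)|^2\lesssim r^2\Big(r^{-d}\int_{B(x,r)}|\nabla\bar f_t|^{2d}\Big)^{1/d}.$$
By Jensen's inequality and Fubini's theorem, the integral of this over $\Omega$ is $O(r^2)$, as in [10, Appendix A]. Hence
$$R_A(\hat f_t,f^*)\lesssim V+r^2+\mathbb E\langle e,\Sigma e\rangle.$$

We bound the last term by the effective dimension argument of [4]. By Lemma 2.2, the $j$th eigenvalue of $\Sigma$ is of order $j^{-(d+1)/d}$. Put
$$\tau=n^{-\frac{d+1}{2d+1}},\qquad\Delta=\big\|(\Sigma+\tau)^{-1/2}(\Sigma-\Sigma_n)\big\|_{HS}.$$
Independence gives $\mathbb E\Delta^2\lesssim n^{-1}\operatorname{tr}\big(\Sigma(\Sigma+\tau)^{-1}\big)\lesssim\tau$. The quantity $y^2=\langle e,(\Sigma+\tau)e\rangle$ satisfies $y^2\lesssim1/t+\tau+y\Delta$. Therefore $\mathbb Ey^2\lesssim1/t+\tau$. Finally, Lemma A.4 gives
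$$\tau\lesssim\frac1t+\min\Big\{1,\frac{t^{d/(d+1)}}n\Big\}\lesssim\frac1t+V.$$

**Lower bound.** Lemma A.2 gives the term $V$.

For the term $r^2$, we may assume $r\le1/2$. Take $f^*(x)=cx_1$. The test points $x$ and $x+re_1$ can both be moved to $x$, so their losses sum to at least $c^2r^2/2$. Integrating over $x$ gives the claim.

For the term $1/t$, we may assume $\ell\ge n^{-1/d}$, since otherwise $V\gtrsim1$. Take $f^*=c\sqrt{\epsilon\ell}\,\chi_{z,\epsilon\ell}$, where $z$ is the center of the cube and $\epsilon$ is a small constant. By (A.3), its norm is at most $B$ for a suitable $c$ independent of $\epsilon$.

At each $x$, (C.1) with $r=0$ shows that the gradient flow weights have expected squared norm $O(1/(n\ell^d))$. Also, $\mathbb E\sum_if^*(X_i)^2\lesssim c^2n(\epsilon\ell)^{d+1}$. By Cauchy–Schwarz,
$$\mathbb E|\bar f_t(x)|\le C\epsilon^{d/2}c\sqrt{\epsilon\ell}.$$
For small $\epsilon$, this is at most $f^*(x)/2$ on $B(z,\epsilon\ell/2)$. The standard risk, and hence the adversarial risk, is at least of order $\ell^{d+1}=1/t$. This proves Theorem 4.2. ∎

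For a fixed $f^*\in H^m(\Omega)$, we have shown that $V/4\le R_A\lesssim r^2+1/t+V$. Corollary 4.3 now follows from Theorem 4.1 and the relation between $S$ and $t/t_1$ in Section 4.2. Its statement about the standard risk follows from the same bounds at $r=0$. ∎

## D Proof of Section 5

We work in $\Omega$, with $a(x)$ and $P(x)$ defined by (A.2) for the new kernel and $\lambda=0$. Inequality (A.5) and Lemma A.2(a) remain valid. Put $N=nr^d$, $R=n^{-1/d}$ and $M=\lfloor\alpha\rfloor\ge1$.

On polynomials of degree at most $M$, evaluation at a point $y_1$ and a directional derivative at $y_1$ are linearly independent. Complete them to a basis of the dual space with evaluations at points $y_2,\dots,y_j$. These functionals remain a uniformly conditioned basis if the points and the direction are slightly perturbed, and the derivative is replaced by the difference quotient between $y_1$ and a point $y'$ at a small distance $\epsilon$ in that direction.

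Let $\pi$ be the polynomial of degree at most $M$ with $\pi(y_i)=0$ for all $i$ and $\pi(y')=\epsilon$. Its coefficients are bounded. There is a fixed point $y_0$ with $|\pi(y_0)|\ge c$ throughout this family of configurations.

Put $b=R/A$ for a large constant $A$. Suppose the sample in $B(z,R)$ consists exactly of the points $z+by_i$ and $z+by'$, for such a configuration with $\epsilon\le N^{-1/d}$. Let $x=z+by_0$.

Since $H^{d/2+\alpha}\subset C^{M,\alpha-M}$, a function of unit norm has a degree $M$ Taylor remainder of size $O(b^\alpha)$ on $B(z,Cb)$, with gradient $O(b^{\alpha-1})$. Using the weights that reproduce polynomials at $x$, we obtain $P(x)\lesssim b^\alpha$.

The function $g=\chi_{z,R}\,\pi((\cdot-z)/b)$ has norm $O(A^MR^{-\alpha})$. Thus $P(x)\|g\|\lesssim A^{M-\alpha}$, which is small for large $A$. The only nonzero value of $g$ on the sample is $\epsilon$, at $z+by'$. By (A.5), the weight of that point at $x$ has magnitude at least $c/(2\epsilon)\gtrsim N^{1/d}$.

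The configuration has probability of order $1/N$ in each of at least $cN$ disjoint balls inside the attack region. The calculation in (A.6) applies to any event that prescribes a bounded number of points in a ball and a set of positions for them. By the second moment method, the configuration therefore occurs in at least one ball with probability bounded below. At the corresponding $x$, the conditional variance of the interpolant is at least $c\sigma^2N^{2/d}$. Lemma A.2(a) completes the proof of Proposition 5.1. ∎
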